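# Learning to Personalize Treatments When Agents Can Redraw Their Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments that learn a treatment rule for strategic agents announce a slightly different rule to each agent. We ask what can be learned when agents can also discard their assignment and draw another. The standard gradient estimate can then stay biased even as the share who redraw goes to zero. We show that a random payment of vanishing scale removes the bias. Suppose that utility is quasilinear, payoffs are smooth and bounded, each agent transacts once, and the marginal value of treatment is observed or elicited. With $n$ agents, our estimator has mean squared error $O(n^{-1/2})$, uniformly over all ways of selecting among offers by their utility, with any number of draws. In a pricing model, it attains the minimax rate for every payment size. With strongly concave objectives, a changing population and large batches, regret over $T$ periods is $O(\log T)$, while every experiment without payments has worst-case regret $\Omega(\sqrt T)$.

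Keywords: Design of Experiments, Consumer Search, Self-Selection
JEL Codes: C90, D82, D83

## 1 Introduction

When prices or scores depend on individual data, people adjust their data to get better terms. Munro (2021) shows how a planner can optimize a treatment rule without modeling this behavior. The planner announces a randomly perturbed rule to each agent, regresses payoffs on the perturbations, and takes a gradient step. The perturbations must be announced, since their purpose is to measure how agents react.

This procedure assumes that agents game the rule but accept the randomization. Yet a customer who can alter her browsing history to lower her price can often clear it and return as a new customer, with a new perturbation. Can the planner still learn the gradient when agents game the experiment itself?

One might expect small perturbations to be safe, because few agents will find them worth a second draw. However, a perturbation of size $h$ can move a share of order $h$ of the agents between arms, and the estimator divides by $h$. The arms act like competing sellers, and the planner mistakes the business that one takes from another for new demand. Suppose that prices are linear in the parameters, revenue is concave, and redraw costs are uniform on $[0,\bar\kappa]$. We show that any rule at which the limiting gradient estimate vanishes earns at most $\bar\kappa$ per customer, however valuable the product.

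Our main contribution is an experiment that is robust to redrawing. It attaches a small random payment to each offer. An agent who selects offers by their utility cannot distort the randomization along her own indifference curve. The envelope theorem reveals the slope of that curve, so the planner can differentiate along it separately for each agent. For quasilinear agents with smooth, bounded payoffs, this gives an exact identity and an error bound that does not depend on the search process (Theorem 1). Agents may take the best of two offers or of a million, and those who search may differ arbitrarily from those who do not.

We then show that payments are necessary. In a pricing model with payments of root mean square at most $\rho$, the minimax squared error for the gradient within one period is of order
$$\min\{1,\ n^{-1/2}+(n\rho^2)^{-1}\}$$
(Theorem 4). Without payments, no choice of prices, assignment probabilities or estimator is uniformly consistent. If the population never changed, the planner could instead give everyone the same rule and compare periods. When it does change, payments separate logarithmic from square-root regret in the large-batch limit (Theorems 2 and 5).

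**Literature Review** The model and the baseline experiment are from Munro (2021), who builds on Wager and Xu (2021). Wager and Xu establish the advantage of within-period over across-period experiments when the environment fluctuates. Both papers take assignments to be binding.

The closest work on the bias is Johari, Page and Weintraub (2023). They show that substitution between arms biases local price experiments and can lead to suboptimal prices. They remove the bias with an equal split, under additional assumptions. Wu et al. (2024) study switchback experiments in which buyers wait for a low price. Coey and Bailey (2016) and Lin and Misra (2022) analyze users whose activity is split across identities. We give a correction that is uniform over unknown, heterogeneous search behavior, together with lower bounds that cover all designs.

Several ingredients are borrowed. The search model is that of McCall (1970), and the demand formula in Lemma 1(b) is familiar from Carlson and McAfee (1983) and Rob (1985). Ahn and Powell (1993) remove selection bias by holding a selection index fixed. Here the index is the agent's own utility and varies with her type. DiNardo et al. (2021) randomize incentives to correct for attrition, and Chassang, Padró i Miquel and Snowberg (2012) elicit valuations within trials. Our proof combines integration by parts in the manner of Stein (1981) with the likelihood-ratio bound for Laplace noise from differential privacy (Dwork et al., 2006). Tian and Taylor (2018) use added noise to control selection by an analyst.

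## 2 Model and Experiment Design

An agent has an unobserved type $\theta\sim G$. An *offer* $(\beta,c)$ consists of a treatment rule $w(\cdot\,;\beta)$ and a lump-sum payment $c$. Announced parameters lie in a compact convex set $\mathcal A\subset\mathbb R^k$. The planner optimizes over a compact convex set $\mathcal B$ with $\mathcal B+[-h_0,h_0]^k\subset\mathcal A$, where $h_0>0$.

Utility is quasilinear. The value of an offer is $v=u(\beta,\theta)+c$, where
$$u(\beta,\theta)=\max_x U(w(x;\beta),x,\theta).$$
An agent who accepts reports the maximizer $X$, receives $W=w(X;\beta)$, and has outcome $Y=y(W,\theta)$. We write the planner's observed payoff $\pi(W,Y)$, gross of the payment, as $\pi(\beta,\theta)$. The objective is $\Pi(\beta)=\mathbb E[\pi(\beta,\theta)]$, the payoff from offering $\beta$ to everyone. Gradients are with respect to $\beta$, and $\|\cdot\|$ is the Euclidean norm.

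**Assumption 1.** For every $\theta$, the functions $u$ and $\pi$ are continuously differentiable on $\mathcal A$. We have $\|\nabla u\|_1\le B$ for a known $B>0$. Also $|\pi|\le C$, $\|\nabla\pi\|\le C$, and $\nabla\pi$ is $C$-Lipschitz.

In each period the planner chooses a *design*, which is a distribution $F$ over offers, and $n$ i.i.d. agents arrive. Each agent has a private variable $\xi$, such as a search cost, which may be correlated with $\theta$. She has access to an i.i.d. sequence of offers from $F$, independent of $(\theta,\xi)$, with values $v_1,v_2,\dots$

**Assumption 2.** Each agent accepts exactly one offer. Its index $J$ is an almost surely finite, measurable function of $(\theta,\xi,v_1,v_2,\dots)$. This function is unknown and may depend on $F$.

The planner cannot link an agent's draws, and records only $(\beta_i,c_i,X_i,Y_i)$ for accepted offers. Munro's model is the case $J=1$. Assumption 2 also covers taking the best of any number of draws, and noisy choice based on values.

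A leading case is the *sequential searcher*, who pays $\kappa\in(0,\infty]$ for each redraw. Let $S(r)=\mathbb E[(v_1-r)^+\mid\theta]$. Following the optimal rule of McCall (1970), she accepts the first offer with $v\ge r$, where $S(r)=\kappa$. If $\kappa=\infty$, she never redraws.

**Assumption 3.** The vector $D_i=\nabla u(\beta_i,\theta_i)$ can be computed from agent $i$'s record.

By the envelope theorem, $D_i=U_w\,\nabla_\beta w(X_i;\beta_i)$. So the planner needs the marginal value of treatment, but not the cost of manipulation. Assumption 3 holds in both of Munro's examples.

**Example 1. Strategic Classification**

The treatment is a score $W=\beta_0+\beta_1X$, and utility is the score minus a manipulation cost. Then $D_i=(1,X_i)$. No money is needed: $c$ can be added to the score, with $\pi$ computed from the unshifted score.

**Example 2. Price Discrimination**

The treatment is a unit price $W=\beta_0+\beta_1X$, the outcome is the quantity bought, and $\pi=WY$. Roy's identity gives $U_w=-Y$, so $D_i=-Y_i\,(1,X_i)$ whatever the demand curve.

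Proposition 1 shows how to elicit $D_i$ in other settings.

### 2.1 The Compensated Experiment

Let $f(e)=\frac{15}{16}(1-e^2)^2$ on $[-1,1]$. Its score is $\psi(e)=-f'(e)/f(e)=4e/(1-e^2)$, and $\int\psi^2f=10$. We apply $\psi$ to vectors coordinatewise.

> **Algorithm 1: Compensated Experiment**
>
> **Input:** $\hat\beta^1\in\mathcal B$, perturbation size $0<h\le h_0$, payment scale $s\ge 2Bh$, and $\sigma>0$.
>
> For $t=1,\dots,T$:
>
> 1. At each request for an offer, draw $\epsilon$ with independent coordinates from $f$. Independently draw $c$ from the Laplace density $e^{-|c|/s}/(2s)$. Announce $(\hat\beta^t+h\epsilon,\ c)$.
> 2. For each of the $n$ accepted offers, compute
> $$\Gamma_i=\pi_i\left(\frac{\psi(\epsilon_i)}{h}-D_i\,\frac{\operatorname{sign}(c_i)}{s}\right).\tag{1}$$
> 3. Let $\hat\Gamma^t$ be the average of the $\Gamma_i$. Let $\hat\beta^{t+1}$ be the projection of $\hat\beta^t+\frac{2}{\sigma t}\hat\Gamma^t$ onto $\mathcal B$.

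The first term in (1) measures how payoffs vary with the announced rule. It mixes the effect of the rule on a given agent with its effect on who accepts. A payment has only the second effect, and $D_i$ converts a change in the rule into the payment that agent $i$ regards as equivalent. The second term therefore subtracts the selection.

## 3 Theoretical Results

The first result shows that this cancellation is exact. All proofs are in Appendix A.

**Theorem 1.** Under Assumptions 1–3, fix $\hat\beta^t=\beta\in\mathcal B$ in Algorithm 1. Then
$$\mathbb E[\Gamma_i\mid\theta_i]=\mathbb E[\nabla\pi(\beta_i,\theta_i)\mid\theta_i],\qquad \mathbb E\|\Gamma_i\|^2\le \frac{33kC^2}{h^2}.\tag{2}$$
Consequently,
$$\mathbb E\|\hat\Gamma^t-\nabla\Pi(\beta)\|^2\le kC^2\left(h^2+\frac{33}{nh^2}\right).$$

With $h$ and $s$ of order $n^{-1/4}$, the mean squared error is $O(n^{-1/2})$. The number of draws does not appear. A persistent agent can obtain a large payment, but she cannot make any set of rules more than $e$ times as likely as the design intended.

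**Remark 1.** Negative payments can be avoided if the selection weight of Lemma 1 in the appendix is nondecreasing in $v$. This holds for sequential search and for taking the best of several draws. Draw $c>0$ from the density $c^2e^{-c/s}/(2s^3)$, and replace $\operatorname{sign}(c)/s$ in (1) by $1/s-2/c$. Theorem 1 then holds with 37 in place of 33.

When $U_w$ is not observed, add the following option to every offer. The agent may choose any $\zeta\in\mathbb R$, receive $W+\delta\zeta$, and pay $\delta\zeta^2/2$. This is a quadratic elicitation scheme in the spirit of Savage (1971).

**Proposition 1.** Suppose that reports and types lie in compact Euclidean sets, that $U,w,y,\pi$ are $C^3$, and that $U_w$ and $U_{ww}$ have known bounds. Suppose that for every $(\beta,\theta)$ the optimal report is unique and interior, with a negative definite Hessian. Then for all small $\delta>0$, the model with the option satisfies Assumption 1 with constants independent of $\delta$. It satisfies Assumption 3 with $D_i=\zeta_i\nabla_\beta w(X_i;\beta_i)$. The gradient of its objective is uniformly within $O(\delta)$ of $\nabla\Pi$.

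Taking $\delta=h$ preserves the rate in Theorem 1.

We next let the population change over time. The sequence of populations is fixed in advance, or drawn independently of the planner's actions, and period $t$ has objective $\Pi_t$. Realized regret includes the payments and the cost of experimenting:
$$R_T=\max_{\beta\in\mathcal B}\ \mathbb E\sum_{t=1}^T\Big[\Pi_t(\beta)-\frac1n\sum_{i=1}^n(\pi_i^t-c_i^t)\Big].$$

**Theorem 2.** Suppose that Assumptions 1–3 hold in every period with the same constants, and that each $\Pi_t$ is $\sigma$-strongly concave on $\mathcal B$. Run Algorithm 1 with $h=\min\{h_0,1/(2B)\}\,n^{-1/2}$ and $s=2Bh$. Then
$$\max_{\beta\in\mathcal B}\ \mathbb E\sum_{t=1}^T[\Pi_t(\beta)-\Pi_t(\hat\beta^t)]\le K(1+\log T+T/n).$$
If agents are sequential searchers with $\mathbb E\log^+(1/\kappa)\le\Lambda$ in every period, then also
$$R_T\le K(1+\Lambda)(1+\log T+T/\sqrt n).$$
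The constant $K$ depends only on $k,B,C,h_0,\sigma$.

### 3.1 Comparison with Experiments Without Payments

Munro's experiment sets $c=0$, draws $\epsilon$ uniformly from $\{-1,1\}^k$, and regresses $\pi_i$ on $h\epsilon_i$ without an intercept.

**Theorem 3.** Under Assumption 1, suppose that agents are sequential searchers. Given $\theta$, let $\kappa$ have a density bounded by $\bar g$, with limit $\lambda(\theta)$ at zero. Run Munro's experiment at $\beta\in\mathcal B$, with $h\to0$ and $nh^2\to\infty$. An agent redraws with probability at most $2\bar gBh$, but the estimate converges in probability to
$$\nabla\Pi(\beta)+\mathbb E\big[\lambda(\theta)\,\pi(\beta,\theta)\,\nabla u(\beta,\theta)\big].\tag{3}$$

**Corollary 1.** Under the conditions of Theorem 3, consider Example 2 with any pricing rule that is linear in $\beta$. Suppose that $\lambda(\theta)\ge\lambda_0>0$, that (3) vanishes at $\beta$, and that $\Pi$ is concave on the segment from $0$ to $\beta$. Then $\Pi(\beta)\le1/\lambda_0$.

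For an illustration, take a single price $p\in[0,14]$ and demand $V-p$, with $V$ uniform on $[14,26]$. The optimal price is 10 and earns 100. If redraw costs are independent of $V$ and uniform on $[0,100]$, then (3) equals $20-2p-0.01\,p\,[(20-p)^2+12]$. Its only zero is $p\approx4.39$, which earns about 68.5. Nearly a third of revenue is lost, although almost nobody redraws.

The remaining results show that a better design or estimator cannot replace the payment. They use the *uniform pricing model*, in which $k=1$, $W=\beta$, $\pi=\beta Y$ and $\nabla u=-Y$. We fix $\mathcal A=[53.5,54.5]$, $\mathcal B=[53.75,54.25]$, $B=2$, and a sufficiently large absolute constant $C$. These numbers are chosen to simplify the arithmetic.

**Theorem 4.** In the uniform pricing model, let
$$\mathcal R(n,\rho)=\inf_{F,\hat\Gamma}\ \sup\ \mathbb E\big(\hat\Gamma-\Pi'(54)\big)^2.$$
The infimum is over designs with $\mathbb E_F[c^2]\le\rho^2$ and estimators based on one period's $n$ records. The supremum is over populations satisfying Assumptions 1 and 2. For all $n\ge1$ and $\rho\ge0$, up to absolute constants,
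$$\mathcal R(n,\rho)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac1{n\rho^2}\Big\}.$$
The lower bound holds even if all agents are sequential searchers. The term $n^{-1/2}$ is necessary even if nobody redraws.

Thus payments of order $n^{-1/4}$ are necessary and sufficient to recover the rate that is possible with binding assignments.

**Theorem 5.** In the uniform pricing model, consider any adaptive, possibly randomized sequence of designs with $c=0$. For every $T$, there is an i.i.d. sequence of populations of sequential searchers, satisfying the hypotheses of Theorem 2 with $\sigma=1/18$ and $\Lambda=1$, for which $R_T\ge c_0\sqrt T$. Here $c_0>0$ is an absolute constant. The bound holds for every $n$, and even if the planner sees the exact distribution of records after each period.

In the populations used in the proof, any distribution of prices reveals exactly as much as charging everyone the average price.

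## 4 Conclusion

Agents who can manipulate their characteristics may also be able to manipulate their assignment. This can remove the entire benefit of randomizing the rule across individuals. A small random payment, weighted by each agent's marginal valuation, restores that benefit without a model of search.

The argument requires that money does not otherwise change behavior and that each agent transacts exactly once. It does not cover income effects, repeated collection of payments, or exit from the market. Exit is a natural next case, since the planner would then want to count one kind of selection and remove another.

## A Proofs

### A.1 The Distribution of Accepted Offers

**Lemma 1.** Fix $\theta$ and $F$.

(a) Under Assumption 2, the accepted offer has law $m(u(\beta,\theta)+c)\,F(d\beta,dc)$ for some measurable *selection weight* $m\ge0$.

(b) Suppose that $\mathbb E_F|c|<\infty$ and that the agent is a sequential searcher whose cost has density $g$. Then $m(v)=\int_{-\infty}^v g(S(r))\,dr$.

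*Proof.* (a) Let $\mu$ be the law of $v_1$, and let $P(v,\cdot)$ be the conditional law of an offer given its value. Condition on $\xi$ and all the values. Then $J$ is fixed, and offer $l$ has law $P(v_l,\cdot)$. So the accepted offer has law $\int P(v,\cdot)\,\nu(dv)$, where $\nu$ is the law of $v_J$. If $\mu(A)=0$, then almost surely no $v_l$ lies in $A$, so $\nu(A)=0$. Take $m=d\nu/d\mu$.

(b) An agent with reservation value $r$ has weight $\mathbf 1\{v\ge r\}/\mathbb P(v_1\ge r)$. Below the essential supremum of $v_1$, the function $S$ is a decreasing Lipschitz bijection onto $(0,\infty)$. It has $S'(r)=-\mathbb P(v_1\ge r)$ outside a countable set. Integrate the weight against $g(\kappa)\,d\kappa$ and substitute $\kappa=S(r)$. □

### A.2 Proof of Theorem 1 and Remark 1

Fix $\theta$ and take $m$ from Lemma 1. Let $\varphi$ be the Laplace density, write $f(\epsilon)=\prod_jf(\epsilon_j)$, and define
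$$H(a)=\int\varphi(c)\,m(a+c)\,dc=\int\varphi(v-a)\,m(v)\,dv .$$
Below, $u$ and $\pi$ are evaluated at $\beta+h\epsilon$. The accepted $\epsilon$ has density $f(\epsilon)H(u)$, so $H(u)\le1$ somewhere on the cube $[-1,1]^k$.

Since $\log\varphi$ is $(1/s)$-Lipschitz,
$$H(a)\le e^{|a-a'|/s}H(a').\tag{4}$$
Hence $H$ is finite everywhere. On the cube, $u$ varies by at most $2Bh\le s$, so $H(u)\le e$ there.

For $|a-a_0|\le s$, we have $|\varphi'(v-a)|\le(e/s)\varphi(v-a_0)$ almost everywhere. By dominated convergence, $H$ is $C^1$ and
$$H'(a)=\int\frac{\operatorname{sign}(c)}{s}\,\varphi(c)\,m(a+c)\,dc .$$
Therefore
$$\mathbb E\Big[\pi_iD_i\frac{\operatorname{sign}(c_i)}s\,\Big|\,\theta\Big]=\int f\,\pi\,H'(u)\,\nabla u\,d\epsilon .$$
Because $f$ vanishes on the boundary of the cube, integration by parts gives
$$\mathbb E\Big[\pi_i\frac{\psi(\epsilon_i)}h\,\Big|\,\theta\Big]=-\frac1h\int\pi H(u)\,\nabla_\epsilon f\,d\epsilon=\int f\,\big[H(u)\nabla\pi+\pi H'(u)\nabla u\big]\,d\epsilon .$$
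The difference is $\int fH(u)\nabla\pi\,d\epsilon$, which is the identity in (2).

The bound $H(u)\le e$ gives $\mathbb E\|\psi(\epsilon_i)\|^2\le10ek$. Also $\|D_i\|/s\le1/(2h)$. By Minkowski's inequality,
$$\mathbb E\|\Gamma_i\|^2\le \frac{C^2}{h^2}\Big(\sqrt{10ek}+\tfrac12\Big)^2\le\frac{33kC^2}{h^2}.$$
Since $\|\beta_i-\beta\|\le h\sqrt k$, the bias is at most $Ch\sqrt k$. Adding squared bias and variance proves the theorem.

For Remark 1, let $\varphi$ be the gamma density given there, and let $m$ be nondecreasing. Then $H$ is nondecreasing, and $\varphi(c-d)\le e^{d/s}\varphi(c)$ for $d\ge0$. Together these give (4). For $a$ in a bounded interval $[a_0,a_1]$, $|\varphi'(v-a)|$ is at most a constant times $\varphi(v-a_0+s)$. So $H$ is again $C^1$, and the identity follows with $-\varphi'/\varphi=1/s-2/c$.

Because $c^{-2}$ is decreasing and $m$ is nondecreasing, Chebyshev's association inequality gives $\int c^{-2}\varphi(c)m(a+c)\,dc\le H(a)/(2s^2)$. Hence $\mathbb E(1/s-2/c_i)^2\le3/s^2$. The constant becomes $(\sqrt{10e}+\sqrt3/2)^2\le37$. □

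### A.3 Proof of Proposition 1

If $\delta\sup|U_{ww}|<1$, then $U(w+\delta\zeta,x,\theta)-\delta\zeta^2/2$ is strongly concave in $\zeta$. Its maximizer solves $\zeta=U_w(w+\delta\zeta,x,\theta)$. By the implicit function theorem, the solution is $C^2$ in $(w,x,\theta,\delta)$, including at $\delta=0$.

The maximized utility $U^\delta$ has derivatives $U^\delta_w=\zeta$ and $U^\delta_x=U_x(w+\delta\zeta,x,\theta)$. These are $C^2$ and agree with those of $U$ at $\delta=0$. By compactness, the optimal report remains unique, interior and nondegenerate for small $\delta$, uniformly in $(\beta,\theta)$. The implicit function theorem makes it $C^2$ in $(\beta,\theta,\delta)$.

The planner's payoff is therefore $C^2$ in $(\beta,\delta)$, with uniformly bounded derivatives. This gives the bounds on $\pi$ and the $O(\delta)$ claim. The envelope theorem gives $\nabla u=\zeta\nabla_\beta w$, and $|\zeta|\le\sup|U_w|$ gives the bound $B$. □

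### A.4 Proof of Theorem 2

We follow Hazan, Agarwal and Kale (2007), allowing for bias. Condition on the sequence of populations, fix $\beta\in\mathcal B$, and let $d_t=\|\beta-\hat\beta^t\|$. Write $\mathbb E_t$ for expectation given the past. Strong concavity and the bias bound give
$$\Pi_t(\beta)-\Pi_t(\hat\beta^t)\le\mathbb E_t\langle\hat\Gamma^t,\beta-\hat\beta^t\rangle+Ch\sqrt k\,d_t-\frac\sigma2d_t^2 .$$
The last two terms sum to at most $kC^2h^2/\sigma-\sigma d_t^2/4$. Projection is nonexpansive, so
$$\langle\hat\Gamma^t,\beta-\hat\beta^t\rangle\le\frac{\sigma t}4(d_t^2-d_{t+1}^2)+\frac{\|\hat\Gamma^t\|^2}{\sigma t}.$$
By (2), $\mathbb E_t\|\hat\Gamma^t\|^2\le C^2(1+33k/(nh^2))$. On summing, the terms in $d_t$ telescope to a nonpositive number. The total is at most
$$\frac{C^2}\sigma\Big[\Big(1+\frac{33k}{nh^2}\Big)(1+\log T)+kh^2T\Big],$$
which proves the first claim.

Perturbing the rule costs at most $Ch\sqrt k$ per period. It remains to bound the payments. Fix a searcher, and shift $u$ by a constant so that it lies in $[0,s]$ on the cube. Since $\mathbb P(c>x)\le e^{-x/s}/2$ for every real $x$, her reservation value satisfies
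$$\kappa=S(r)\le\mathbb E(c+s-r)^+\le\tfrac s2e^{1-r/s}.$$
As $s\le1$, this gives $r\le s(1+\log^+(1/\kappa))$. Given the accepted rule, her payment is a Laplace variable conditioned on $c\ge r-u$, so its mean is at most $r^++s$. An agent with $\kappa=\infty$ has mean payment zero. Expected payments are thus at most $s(2+\Lambda)$ per agent. Both $h$ and $s$ are $O(n^{-1/2})$. □

### A.5 Proof of Theorem 3 and Corollary 1

Fix $\theta$. The values of the arms span an interval of length at most $2Bh$, and on that interval $0\le S\le2Bh$. An agent redraws only if $\kappa\le2Bh$, which proves the first claim.

By Lemma 1(b), any two arm values satisfy
$$m(v)-m(v')=\lambda(\theta)(v-v')+o(h),\qquad |m(v)-m(v')|\le2\bar gBh.$$
Average over $v'$, using $\int m\,dF=1$ and $\mathbb E_F\,\epsilon=0$. This gives
$$m=1+\lambda(\theta)\,h\,\epsilon^\top\nabla u(\beta,\theta)+o(h),\qquad |m-1|\le2\bar gBh.$$
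Hence $\mathbb E[\pi_i\epsilon_i/h\mid\theta]=\mathbb E_F[\pi(\beta+h\epsilon,\theta)\,m\,\epsilon]/h$ is uniformly bounded and converges to $\nabla\pi+\lambda\pi\nabla u$. By dominated convergence, its mean converges to (3). The sample average of $\pi_i\epsilon_i/h$ has variance $O(1/(nh^2))$. Since $m\to1$ uniformly, $n^{-1}\sum_i\epsilon_i\epsilon_i^\top\to_pI$. Slutsky's theorem completes the proof.

For the corollary, linearity gives $\beta^\top\nabla u=-YW=-\pi$. Taking the inner product of (3) with $\beta$,
$$\beta^\top\nabla\Pi(\beta)=\mathbb E[\lambda\pi^2]\ge\lambda_0\Pi(\beta)^2 .$$
Concavity and $\Pi(0)=0$ give $\beta^\top\nabla\Pi(\beta)\le\Pi(\beta)$. So $\lambda_0\Pi^2\le\Pi$. □

### A.6 A Family of Pricing Populations

Write $z=\beta-54\in[-\frac12,\frac12]$. Let $q(y)=2y-3$ on $[1,2]$, so that $|q|\le1$, $\int q=0$ and $\int yq=\frac16$. We use two kinds of buyers.

A *responsive* buyer with index function $\alpha(z)$ has a uniform type $\omega\in[0,1]$. She demands the $\omega$-quantile of the density $1+\alpha(z)q$, whose distribution function is $(y-1)(1+\alpha(z)(y-2))$. Every index we use is decreasing and has $|\alpha|\le\frac58$, $|\alpha'|\le1$ and $|\alpha''|\le1$. Demand is then nonincreasing in price, with uniformly bounded first and second derivatives. Her utility $u$ is minus the integral of demand over price.

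An *inelastic* buyer demands a fixed $y\in[1,2]$ and has $u=-\beta y$. Both kinds satisfy Assumption 1.

For $|a|\le\frac14$ and $b\in[\frac12,\frac34]$, the population $G_{a,b}$ has three groups of equal mass:

1. Responsive buyers with $\alpha(z)=a-bz$ and $\kappa=\infty$.
2. Inelastic buyers whose quantity has density $1-bq$, with $\kappa$ uniform on $[0,y]$.
3. Inelastic buyers whose quantity has density $1+bq$, with $\kappa=\infty$.

Its objective is
$$\Pi_{a,b}(54+z)=(54+z)\,\frac{27+a-bz}{18}.\tag{5}$$

Fix a design with $\mathbb E_F[c^2]\le\rho^2$. Put $\bar z=\mathbb E_F[z]$ and $m_0=1+\bar z-z$, so that $m_0\ge0$ and $\mathbb E_F[m_0]=1$. By Lemma 1(b), a buyer in group 2 has weight $m_y=(v-r_y)^+/y$, where $S(r_y)=y$. Equivalently,
$$m_y=(m_0+c/y-\tau_y)^+$$
for a constant $\tau_y$, with $\mathbb E_F[m_y]=1$. This weight does not depend on $(a,b)$.

The positive part is monotone and 1-Lipschitz, so $(m_y-m_0)^2\le(m_y-m_0)(c/y-\tau_y)$. The term in $\tau_y$ has mean zero. By Cauchy–Schwarz,
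$$\mathbb E_F(m_y-m_0)^2\le\rho^2 .\tag{6}$$

Adding the three groups, a record $(z,c,Y)$ has the following density with respect to $F\times dy$:
$$p_{a,b}=\tfrac13\big[1+(a-bz)q+(1-bq)m_y+1+bq\big].$$
Rearranging,
$$p_{a,b}=\tfrac13\big[2+m_y+(a-b\bar z)\,q+bq\,(m_0-m_y)\big].\tag{7}$$
Without payments, (6) gives $m_y=m_0$. The records then depend on $(a,b)$ only through $a-b\bar z$.

### A.7 Proof of Theorem 4

*Upper bound.* For $\rho>0$, apply Theorem 1 with $s=\rho/\sqrt2$ and $h=\min\{\frac14,\,n^{-1/4},\,s/4\}$. The error is $O(n^{-1/2}+(n\rho^2)^{-1})$. The constant estimate zero has squared error at most $C^2$.

*Lower bound.* We use Le Cam's two-point bound with Pinsker's inequality (Tsybakov, 2009, Chapter 2), in the following form. Suppose that two record distributions have $\chi^2$-divergence at most $1/(2n)$, and that their targets differ by $d$. Then every estimator has mean squared error at least $d^2/16$ under one of them.

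Fix $F$ and let $\Delta=\min\{\frac14,\,1/(\rho\sqrt n)\}$. Compare $(a,b)=(0,\frac12)$ with $(\Delta\bar z,\frac12+\Delta)$. These have the same value of $a-b\bar z$, so by (7) their densities differ by $\Delta q(m_0-m_y)/3$. Groups 1 and 3 alone give $p_{0,1/2}\ge\frac13$. By (6),
$$\chi^2\le\Delta^2\rho^2/3\le1/(3n).$$
By (5), the targets differ by $\Delta(54-\bar z)/18\ge2\Delta$. So $\mathcal R\ge\Delta^2/4$.

Next take populations consisting only of responsive buyers with $\kappa=\infty$. With $\eta=n^{-1/4}/4$, compare the indices $-z/2$ and $-z/2+\eta^2\sin(z/\eta)$. For any design, $\chi^2\le\frac43\eta^4\le1/(2n)$. Here $\Pi=\beta(\frac32+\alpha(z)/6)$, so the targets differ by $9\eta$. This gives a lower bound of order $n^{-1/2}$. The larger of the two bounds has the stated order. □

### A.8 Proof of Theorem 5

Equation (7) reduces the problem to one with an uninformative price, as in Broder and Rusmevichientong (2012).

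Let $\Delta=T^{-1/4}/216$ and $b\in\{\frac12,\frac12+\Delta\}$. In period $t$ the population is $G_{a_t,b}$, where the $a_t$ are i.i.d. with density $\chi(a)=4f(4a)$. By (5), $\Pi_t''\le-\frac1{18}$. Also $\mathbb E\log^+(1/\kappa)\le1$.

Let the design in period $t$ have mean $\bar z_t$. By (7), the planner learns at most $a_t-b\bar z_t$, from which any sample of records can be simulated. Integrating $\beta y$ against (7), expected revenue in that period is
$$\Pi_{a_t,b}(54+\bar z_t)-\tfrac12\operatorname{Var}_{F_t}(z).$$
The shock $a_t$ has mean zero and is independent of $\bar z_t$. So (5) gives
$$R_T\ge\frac1{36}\,\mathbb E\sum_t(\bar z_t-z_b^*)^2,\qquad z_b^*=\frac{27-54b}{2b}.$$
For $b=\frac12$ we have $z_b^*=0$. For $b=\frac12+\Delta$ we have $50\Delta\le|z_b^*|\le\frac14$, so both optima lie in $\mathcal B$.

Let $Q=625T\Delta^2$ and $E=\{\sum_t\bar z_t^2\le Q\}$. Under the first value of $b$, the sum in the regret bound exceeds $Q$ off $E$. Under the second, it is at least $T(z_b^*)^2/2-Q\ge Q$ on $E$. The two regrets therefore sum to at least
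$$\frac Q{36}\big(1-|\mathbb P_0(E)-\mathbb P_1(E)|\big),$$
where $\mathbb P_0$ and $\mathbb P_1$ correspond to the two values of $b$.

The function $\sqrt\chi$ is absolutely continuous, and its derivative has squared $L^2$ norm $16\cdot10/4=40$. So $\chi$ and its shift by $d$ have Hellinger affinity at least $1-20d^2$. In period $t$ the shift is $\Delta\bar z_t$.

Condition on the planner's own randomization. Stop the observations just before the first period in which $\sum\bar z_t^2$ would exceed $Q$. The stopped sequence determines $E$. By backward induction, using $(1-x)(1-x')\ge1-x-x'$ for $x,x'\ge0$, its two laws have affinity at least
$$1-20\Delta^2Q=1-12500/216^4>1-10^{-5}.$$
Two laws with affinity $A$ have total variation distance at most $\sqrt{1-A^2}$, which here is less than $\frac12$. So one of the two regrets is at least $Q/144$, a constant multiple of $\sqrt T$. □
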